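# The Smallest Attainable Input Bias in Monte-Carlo Output Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation driven by an input distribution fitted to $n$ observations produces biased output. Vahdat and Shashaani proposed a nonparametric correction whose stated bias is $O(n^{-3})$ in the limit of an infinite simulation budget. We determine how small the bias can be at every finite budget. Suppose the $j$-th influence function of the expected output is bounded by $L^j(j!)^\gamma$. Among all procedures that use $N$ black-box runs and have variance at most $V\ge4(L^2/n+1/N)$, the least worst-case bias is
$$\exp\Big(-\Theta\Big(\min\big\{(n\log^2(NV))^{1/(2\gamma+1)},\ n^{1/(2\gamma-1)}\big\}\Big)\Big).$$
An explicit randomized jackknife attains this rate without derivatives or nested simulation, in any input dimension. The lower bound covers all adaptive procedures. The estimator also gives asymptotically exact confidence intervals, however $n$ and $N$ grow. Under finite smoothness, $n^{-3}$ is the optimal bias for six derivatives, and no budget achieves it with fewer.

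## 1. Introduction

The output of a stochastic simulation or a learning algorithm depends on an input distribution $F_0$, which is known only through data $D_1,\dots,D_n$. Write $Y(G)$ for the output of one run under an input model $G$, and let $\theta(G)=\mathbb E[Y(G)]$. Output analysis asks for (a) a point estimate of $\theta(F_0)$ and (b) a confidence interval (CI) for it.

The crude estimator averages $N$ runs under the empirical distribution $\hat F_n$. Its variance has an input part of order $1/n$ and a Monte Carlo part of order $1/N$. Since $\theta$ is nonlinear, it also has a bias, typically of order $1/n$. This bias remains when estimates from many small data sets are averaged, and it can then dominate the error.

Vahdat and Shashaani (2022) combine an iterated bootstrap with second-order influence functions. Their Theorem 3 states that, for smooth $\theta$, the corrected estimator has bias $O(n^{-3})$ as $N\to\infty$. For a three-level design with $N=B_1RB_2$, the bound in its proof has additional terms of order $(B_1R)^{-1/2}+B_2^{-1}+R^{-1}$. These reach $n^{-3}$ only when $N$ is at least of order $n^9$.

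Extrapolation is known to give any fixed power of $1/n$ (Section 3). The remaining question is where bias correction stops when the model can only be run finitely often and the variance must stay small.

### 1.1. Contributions

- **Optimal bias.** Our main result, Theorem 3, gives matching upper and lower bounds, up to constants in the exponent, for every budget and every Gevrey order $\gamma\ge1$. For analytic models ($\gamma=1$), the optimal bias is $\exp(-\Theta(\min\{n^{1/3}\log^{2/3}(NV),\,n\}))$.
- **A stable correction of any order.** The absolute sum of our extrapolation weights is bounded independently of the order, and can be made close to one. Together with a dimension-free bound on the von Mises remainder, this gives finite-sample bias and variance bounds (Theorem 1).
- **Confidence intervals.** The estimator yields a CI with an explicit coverage error. Its width is asymptotically the one we would use if both variance components were known (Theorem 2).
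- **Finite smoothness.** With $s$ derivatives, no procedure has worst-case bias of smaller order than $n^{-s/2}$. This is attained for even $s$ (Theorem 4).

Section 2 gives an example and Section 3 reviews earlier work. Section 4 presents the method and the results. Section 5 treats machine learning (ML) outputs, and Section 6 concludes. The proofs are in the Appendix.

## 2. Illustration: A Discounted Inventory Cost

Consider an inventory policy with i.i.d. demands. Its cost $C_t$ in period $t$ is a function of the first $t$ demands, scaled so that $|C_t|\le1$. With discount factor $\beta\in(0,1)$, the target is
$$\theta(G)=(1-\beta)\sum_{t\ge1}\beta^{t-1}\int C_t\,dG^{\otimes t}.$$
One run returns the cost at an independent geometric time. The $j$-th influence function is obtained by fixing $j$ of the demands. It is therefore bounded by
$$(1-\beta)\sum_{t\ge1}\beta^{t-1}t(t-1)\cdots(t-j+1)\le j!\,(1-\beta)^{-j}.$$
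So the model is analytic with $L=1/(1-\beta)$, even if the policy is discontinuous in the demands.

At a variance of order $1/n+1/N$, Theorem 3 gives the following rates for the analytic class.

| Budget $N$ | Optimal worst-case bias |
|---|---|
| $1\le N\le n$ | $\exp(-\Theta(n^{1/3}))$ |
| $N=n^\kappa$, $\kappa>1$ | $\exp(-\Theta(n^{1/3}\log^{2/3}n))$ |
| $N\ge e^n$ | $\exp(-\Theta(n))$ |

The choice of subsample sizes matters even at low order. For $n=100$, the second-order jackknife uses sizes $100,99,98$, and the absolute values of its weights sum to $19603$. Our design with $d=2$ and $a=1/2$ uses sizes $100,20,5$ and weights $25/19,-1/3,1/57$. It cancels the same two powers of $1/n$, and its absolute weights sum to $5/3$.

## 3. Background

### 3.1. Stochastic Simulation

Morgan et al. (2019) estimate the leading input bias for parametric input models. Vahdat and Shashaani (2022) remove the parametric assumption.

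For intervals, Lam and Qian (2022) use subsampling to lower the cost of estimating the input variance. He, Lam and Yan (2026) obtain higher-order coverage from few resamples. Glynn and Lam (2018) split the data into sections. Our CI uses their sectioning idea, and the small bias lets us take sections of polylogarithmic size.

### 3.2. Statistics and Machine Learning

Combining plug-in estimates at several sample sizes is the generalized jackknife of Schucany, Gray and Owen (1971). Jiao and Han (2020) and Koltchinskii (2025) analyze versions with bounded weights at fixed order. Closest to our setting, Chassagneux, Szpruch and Tse (2022) expand $\mathbb E\,\theta(\hat F_m)$ in powers of $1/m$ to any fixed order, and use extrapolation to cancel these terms. We use their notion of derivative. The upper bound in Theorem 4 is essentially known from this line of work.

Corrections of growing order have also been studied. Schäfer (2024) bounds the bias of the iterated bootstrap for moment polynomials and for functionals approximated by them. Chang and Kuchibhotla (2026), following the finite-smoothness theory of Koltchinskii and Li (2023), treat Gevrey functionals of a Banach-valued mean. They use exact derivatives up to order about $\log n$ and prove moment bounds and asymptotic normality. They allow unbounded data and local smoothness, which we do not. These papers work with a known functional. To our knowledge, no earlier result identifies the optimal bias from finitely many noisy evaluations.

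Several of our tools come from elsewhere. Low, Kliuchnikov and Wiebe (2019) stabilize Richardson extrapolation with rounded Chebyshev nodes, obtaining absolute weight sum $O(\log d)$ at order $d$. Lemma 1 is a variant with a tunable bound that does not depend on $d$. Our lower bound uses the standard $\chi^2$ change-of-expectation argument (see Derumigny and Schmidt-Hieber 2023). Its test functional imitates the quantum collision algorithm of Brassard, Høyer and Tapp (1998): draw a list of points, then amplify the mass of the list. Zhandry (2012) used polynomials in $1/m$, with the same cube-root scale, in quantum query complexity.

## 4. Proposed Methodology and Standing Assumptions

The data are i.i.d. from $F_0$ on a standard Borel space $\mathcal X$, and $\mathcal P$ is the set of distributions on $\mathcal X$. We write $\|\cdot\|$ for the total variation norm, so that $\|G-H\|\le2$ on $\mathcal P$. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $\hat F_m$ for the empirical distribution of $D_1,\dots,D_m$.

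**Assumption 1.** For every $G\in\mathcal P$, a run returns $Y(G)$ with $\mathbb E\,Y(G)=\theta(G)$ and $\mathbb E\,Y(G)^2\le1$. Given $G$, the run is independent of the data and of earlier runs.

We say that $\theta$ has *kernels up to order $s$* if there are bounded measurable functions $\theta_j:\mathcal P\times\mathcal X^j\to\mathbb R$, $0\le j\le s$, symmetric in their last $j$ arguments, with $\theta_0=\theta$ and
$$\theta_j(H;x)-\theta_j(G;x)=\int_0^1\!\!\int\theta_{j+1}\big(G+t(H-G);x,y\big)\,(H-G)(dy)\,dt,\qquad j<s. \tag{1}$$
These are the uncentered influence functions. Let $M_j=\sup|\theta_j|$. For signed measures $\eta_i$ of total mass zero, put
$$\nabla^j\theta(G)[\eta_1,\dots,\eta_j]=\int\theta_j(G;\cdot)\,d(\eta_1\otimes\cdots\otimes\eta_j).$$
This is at most $M_j\prod_i\|\eta_i\|$ in absolute value. By (1), Taylor's formula with integral remainder holds along segments of $\mathcal P$.

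**Assumption 2.** For some $\gamma\ge1$ and $L\ge1$, $\theta$ has kernels of all orders, and $M_j\le L^j(j!)^\gamma$ for $j\ge1$.

Let $\mathcal G(\gamma,L)$ be the class of models satisfying both assumptions. The input variance is $\sigma_I^2=\operatorname{Var}\theta_1(F_0;D_1)\le L^2$.

**The estimator.** Choose an integer order $d\ge1$ and a parameter $a>0$. Define sizes and weights by
$$m_0=n,\qquad m_j=\Big\lfloor m_{j-1}\frac{a^2+(j-1)^2}{a^2+j^2}\Big\rfloor\ \ (1\le j\le d),\qquad c_j=\prod_{\substack{0\le i\le d\\ i\ne j}}\frac{m_j}{m_j-m_i}. \tag{2}$$
Let $A=\sum_{j=0}^d|c_j|$. Repeat the following steps independently $N$ times.

1. Draw $j\in\{0,\dots,d\}$ with probability $|c_j|/A$.
2. Draw a uniformly random subset $I\subset\{1,\dots,n\}$ of size $m_j$.
3. Run the model once under the empirical distribution $\hat F_I$ of $(D_i)_{i\in I}$, and record $W=A\operatorname{sign}(c_j)\,Y(\hat F_I)$.

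The estimator $\hat\theta$ is the average of the $N$ records.

### 4.1. Variance Decomposition

Given the data $\mathbf D$, the mean of $\hat\theta$ is
$$Z=\sum_{j=0}^dc_j\binom n{m_j}^{-1}\sum_{|I|=m_j}\theta(\hat F_I). \tag{3}$$
So, for a given design, the bias does not depend on $N$. The law of total variance gives
$$\operatorname{Var}\hat\theta=\operatorname{Var}Z+\frac{\mathbb E\operatorname{Var}(W\mid\mathbf D)}N\le\operatorname{Var}Z+\frac{A^2}N. \tag{4}$$
The first lemma controls the Monte Carlo term at every order.

**Lemma 1.** *We have $m_d\ge na^2/(a^2+d^2)-d$. If $m_d\ge1$, then $\sum_jc_j\,q(1/m_j)=q(0)$ for every polynomial $q$ of degree at most $d$, and*
$$1\le A\le\cosh(\pi a).$$

### 4.2. Bias Correction

Define the von Mises polynomial and its remainder by
$$P(G)=\sum_{r=0}^{d-1}\frac1{r!}\nabla^r\theta(F_0)[G-F_0,\dots,G-F_0],\qquad R=\theta-P. \tag{5}$$
A pathwise Taylor bound on $R(\hat F_m)$ does not decay with $m$, because $\|\hat F_m-F_0\|=2$ whenever $F_0$ is continuous. The remainder is nevertheless small in mean square.

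**Lemma 2.** *Suppose $\theta$ has kernels up to order $d+1$, and let $M=\max(M_d,M_{d+1})$. For $m\ge d\ge1$,*
$$\|R(\hat F_m)\|_2\le\frac{208^d\,M}{\sqrt{d!\,m^d}}.$$

**Theorem 1.** *Let the model be in $\mathcal G(\gamma,L)$, and put $K=(208\,e^2\,2^\gamma L^2)^2$. Suppose*
$$d\ge2,\qquad \pi a\le d,\qquad 4Kd^{2\gamma+1}\le na^2. \tag{6}$$
*Then, for every $F_0$ and every $N\ge1$,*
$$|\mathbb E\hat\theta-\theta(F_0)|\le e^{-d},\qquad \Big|\sqrt{\operatorname{Var}Z}-\frac{\sigma_I}{\sqrt n}\Big|\le\frac Cn+e^{-d},\qquad \operatorname{Var}\hat\theta\le\operatorname{Var}Z+\frac{\cosh^2(\pi a)}N,$$
*where $C$ depends only on $\gamma$ and $L$.*

In particular, large weights inflate only the Monte Carlo variance. Once $d\ge\log n$, the input standard deviation is $\sigma_I/\sqrt n+O(1/n)$, however large $A$ is.

### 4.3. Debiased Confidence Intervals

The half-width in Theorem 4 of Vahdat and Shashaani (2022) tends to zero as $B_1R\to\infty$ with $n$ fixed, while the error due to the data remains. We therefore let both $n$ and $N$ grow, with no relation between them. Set
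$$b_*=\frac n{(\log n)^{2\gamma+2}},\qquad N'=\lceil N/b_*\rceil,\qquad b=\lfloor N/N'\rfloor,\qquad n'=\lfloor n/b\rfloor.$$
Form $b$ disjoint sections of $n'$ observations. On each section, compute the estimator with $N'$ runs, $d=\lceil\log n\rceil$ and $a=(\log n)^{-1/4}$. Call the results $T_1,\dots,T_b$. Let $\bar T$ be their mean and $S^2=b^{-1}\sum_i(T_i-\bar T)^2$. This uses at most $N$ runs in total.

**Theorem 2.** *Let the model be in $\mathcal G(\gamma,L)$, with $\sup_G\mathbb E|Y(G)|^3<\infty$. Suppose $v(G)=\operatorname{Var}Y(G)$ has kernels up to order two, as it does when it is constant. Suppose also that $\sigma_I^2>0$ and $\sigma_U^2:=v(F_0)>0$. Let $z$ be the $1-\alpha/2$ standard normal quantile. As $\min(n,N)\to\infty$,*
$$\mathbb P\big\{|\bar T-\theta(F_0)|\le zS/\sqrt b\big\}=1-\alpha+O\Big(\frac1{\sqrt N}+\frac{(\log n)^{\gamma+1}}{\sqrt n}\Big),$$
*and $(S^2/b)\big/(\sigma_I^2/n+\sigma_U^2/N)\to1$ in probability.*

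### 4.4. Optimal Allocation

A *procedure* sees the data and may randomize. It chooses input models $G_1,\dots,G_N\in\mathcal P$ one at a time, possibly depending on earlier outputs, and observes one run under each. It then returns a number $T$. The $G_t$ need not be supported on the data. The procedure knows the model class, but learns about the model only through runs.

For a class $\mathcal M$ of models on $\mathcal X=[0,1]$, define
$$\mathcal B(\mathcal M;n,N,V)=\inf_T\ \sup_{\mathcal M,\,F_0}|\mathbb E\,T-\theta(F_0)|.$$
The infimum is over procedures with $\operatorname{Var}T\le V$ for all models in $\mathcal M$ and all $F_0$.

**Theorem 3.** *There are positive constants $c,C,n_0$, depending only on $\gamma$ and $L$, such that for all $n\ge n_0$, $N\ge1$ and $V\ge4(L^2/n+1/N)$,*
$$e^{-C\Phi}\le\mathcal B\big(\mathcal G(\gamma,L);n,N,V\big)\le e^{-c\Phi},\qquad \Phi=\min\Big\{\big(n\log^2(NV)\big)^{\frac1{2\gamma+1}},\ n^{\frac1{2\gamma-1}}\Big\}.$$
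*The upper bound holds on every input space. It is attained by $\hat\theta$ with $a\asymp\min\{\log(NV),n^{1/(2\gamma-1)}\}$ and $d\asymp\Phi$.*

Extra runs are thus best spent on larger weights, which permit a higher order. The gain in the exponent is logarithmic in $N$. It stops when $\log(NV)$ reaches order $n^{1/(2\gamma-1)}$.

Next let $\mathcal C(s,L)$ be the class of models that satisfy Assumption 1 and have kernels up to order $s$ with $M_1,\dots,M_s\le L$.

**Theorem 4.** *Fix an integer $s\ge1$ and $L\ge1$. For all $n\ge n_0$, $N\ge1$ and $V\ge4(L^2/n+1/N)$,*
$$\mathcal B\big(\mathcal C(s,L);n,N,V\big)\ge c\,n^{-s/2}.$$
*If $s$ is even, then also $\mathcal B(\mathcal C(s,L);n,N,V)\le Cn^{-s/2}$, attained by $\hat\theta$ with $d=s$ and $a=1/5$. The positive constants $c,C,n_0$ depend only on $s$ and $L$.*

So a bias of $O(n^{-3})$ is available at every budget under six derivatives. Under five, it cannot be guaranteed at any budget.

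## 5. Notes on Machine Learning Output Analysis

Many ML outputs have the form $\theta(G)=\Psi(\int\phi\,dG)$, where $\phi$ is a bounded map into $\mathbb R^p$. Suppose $\Psi$ is real-analytic near the closed convex hull of the range of $\phi$. The kernels are then $\Psi^{(j)}(\int\phi\,dG)[\phi(x_1),\dots,\phi(x_j)]$, and Cauchy's estimates give Assumption 2 with $\gamma=1$.

An example is the squared prediction error under $G$ of ridge regression fitted to $G$, with bounded data and a fixed positive penalty. A run fits the model to $G$ and returns its loss at one point drawn from $G$. After rescaling the loss, Theorem 1 and the upper bound of Theorem 3 apply. Each run needs one fit and no derivatives of the learning algorithm.

## 6. Concluding Remarks

We have determined the optimal trade-off among data size, simulation budget, variance and bias for Gevrey-smooth black-box models, up to constants in the exponent.

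The results have three limitations. First, the constant $K$ is large, so (6) proves a rate but is not a practical tuning rule. Second, Assumption 2 is uniform over input models, which excludes queues that some inputs make unstable. Third, the lower bounds are worst-case statements about black-box access. A known low-dimensional structure, or direct control of the input stream, may allow a smaller bias. Sharp constants in the exponent remain open.

## Appendix. Theorem Proofs

We write $F=F_0$. The constant $C$ may change from line to line.

### A.1. Proof of Lemma 1

Let $y_j=a^2+j^2$. Each step of (2) multiplies by $y_{j-1}/y_j<1$ and loses less than one by rounding. By induction, $m_j\ge na^2/y_j-j$.

If $m_d\ge1$, the $m_j$ are strictly decreasing positive integers. The $c_j$ are the Lagrange weights for evaluation at $0$ from the nodes $1/m_j$. This proves the polynomial identity, and $A\ge\sum_jc_j=1$.

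For $i>j$ we have $m_i/m_j\le y_j/y_i<1$. For $i<j$ we have $m_i/m_j\ge y_j/y_i>1$. Hence
$$|c_j|=\prod_{i\ne j}|1-m_i/m_j|^{-1}\le\prod_{i\ne j}\frac{a^2+i^2}{|i^2-j^2|}.$$
Put $\Pi=\prod_{i\ge1}(1+a^2/i^2)=\sinh(\pi a)/(\pi a)$. Then $|c_0|\le\Pi$. For $j\ge1$,
$$\prod_{i\ne j}|i^2-j^2|=\tfrac12(d-j)!\,(d+j)!\ge\tfrac12(d!)^2,$$
so $|c_j|\le2\Pi a^2/(a^2+j^2)$. Since $1+2\sum_{j\ge1}a^2/(a^2+j^2)=\pi a\coth(\pi a)$, we obtain $A\le\cosh(\pi a)$. ∎

### A.2. Proof of Lemma 2

Let $\xi_i=\delta_{D_i}-F$. We first bound expectations.

**Lemma A1.** *Let $q\ge1$, $k=\lceil q/2\rceil$, $r\ge0$ and $m\ge r+k$. Suppose $\rho$ has kernels up to order $2k$, with $\rho_j(F;\cdot)=0$ for $j<q$ and $|\rho_q|,|\rho_{2k}|\le M$. For fixed $\nu_1,\dots,\nu_r\in\mathcal P$,*
$$\Big|\mathbb E\,\rho\Big(\frac1m\sum_{i\le r}\nu_i+\frac1m\sum_{r<i\le m}\delta_{D_i}\Big)\Big|\le\frac{30^{r+k}M}{k!\,m^k}.$$

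*Proof.* Let $p=m-r$. For $0\le j\le p$, define
$$H_j=F+\frac1m\sum_{i\le r}(\nu_i-F)+\frac1m\sum_{i=1}^j\xi_{r+i}\in\mathcal P,\qquad u_j=\mathbb E\rho(H_j).$$
We must bound $u_p$. Let $\Delta$ be the forward difference in $j$.

Since $\|H_j-F\|\le2(r+j)/m$, Taylor's formula gives
$$|u_j|\le\frac{M(2(r+j))^q}{q!\,m^q}\le Me^{2(r+j)}m^{-q}.$$
Thus $|\Delta^ju_0|\le2^jMe^{2(r+k)}m^{-q}$ for $j<k$.

For $G\in\mathcal P$ with $G\ge F/m$, and an independent copy $\xi$ of $\xi_1$, the linear Taylor term has mean zero. Therefore
$$\mathbb E\rho(G+\xi/m)-\rho(G)=m^{-2}\int_0^1(1-t)\,\mathbb E\nabla^2\rho(G+t\xi/m)[\xi,\xi]\,dt.$$
For $j+k\le p$, apply this identity successively to $\zeta_i=\xi_{r+j+i}$, $1\le i\le k$. It gives
$$\Delta^ku_j=m^{-2k}\int_{[0,1]^k}\prod_i(1-t_i)\ \mathbb E\nabla^{2k}\rho\Big(H_j+\sum_i\frac{t_i\zeta_i}m\Big)[\zeta_1,\zeta_1,\dots,\zeta_k,\zeta_k]\,dt.$$
All the arguments lie in $\mathcal P$, because $H_j\ge(k/m)F$. Hence $|\Delta^ku_j|\le2^kMm^{-2k}$.

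Newton's formula states that
$$u_p=\sum_{j<k}\binom pj\Delta^ju_0+\sum_{j=0}^{p-k}\binom{p-1-j}{k-1}\Delta^ku_j.$$
The coefficients in the second sum add up to $\binom pk\le m^k/k!$. In the first sum, $\binom pj\le m^{k-1}/(k-1)!$. Using $q\ge2k-1$, we get
$$|u_p|\le\big(ke^{2(r+k)}+1\big)\frac{2^kM}{k!\,m^k}\le\frac{(4e^2)^{r+k}M}{k!\,m^k}.$$
Finally, $4e^2<30$. ∎

We now prove Lemma 2. Differentiating (5) shows that $R$ has kernels with $R_j(F;\cdot)=0$ for $j<d$ and $R_j=\theta_j$ for $j\ge d$.

Let $f=R(\hat F_m)$. Let $E_i$ denote integration over $D_i$, and let $Q_i=1-E_i$. The Hoeffding decomposition $f=\sum_If_I$, with $f_I=\prod_{i\in I}Q_i\prod_{i\notin I}E_if$, is orthogonal. Moreover,
$$\sum_{|I'|=d}\Big\|\prod_{i\in I'}Q_if\Big\|_2^2=\sum_I\binom{|I|}d\|f_I\|_2^2.$$
Writing $f_r=f_{\{1,\dots,r\}}$ and using symmetry, we obtain
$$\|f\|_2^2\le\sum_{r<d}\binom mr\|f_r\|_2^2+\binom md\|Q_1\cdots Q_df\|_2^2. \tag{7}$$

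Let $D_i'$ be independent copies of the data, with expectation $\mathbb E'$. Put $\eta_i=\delta_{D_i}-\delta_{D_i'}$ and $\nu_i=\delta_{D'_i}+t_i\eta_i$. Applying (1) $r$ times gives
$$Q_1\cdots Q_rf=m^{-r}\,\mathbb E'\int_{[0,1]^r}\nabla^rR\Big(\frac1m\sum_{i\le r}\nu_i+\frac1m\sum_{r<i\le m}\delta_{D_i}\Big)[\eta_1,\dots,\eta_r]\,dt.$$
Taking $r=d$, the last term of (7) is at most $4^dM^2/(d!\,m^d)$.

For $r<d$, fix $D_i,D_i',t_i$ for $i\le r$. Apply Lemma A1 to $\rho=\nabla^rR(\cdot)[\eta_1,\dots,\eta_r]$, with $q=d-r$ and bound $2^rM$. This is allowed because $r+2k\in\{d,d+1\}$ and $r+k\le d$. It yields $|f_r|\le60^dM/(k!\,m^{r+k})$. Since $(r+2k)!/(r!\,k!\,k!)\le3^{d+1}$,
$$\binom mr\|f_r\|_2^2\le\frac{3600^dM^2}{r!\,(k!)^2\,m^{r+2k}}\le\frac{3\cdot10800^dM^2}{d!\,m^d}.$$
The lemma follows from $3d\cdot10800^d+4^d\le43200^d\le208^{2d}$. ∎

### A.3. Proof of Theorem 1

By (6) and Lemma 1,
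$$m_d\ge\frac{na^2}{2d^2}-d\ge Kd^{2\gamma-1},\qquad A\le e^{\pi a}\le e^d.$$
Also $\max(M_d,M_{d+1})\le(2^\gamma L^2)^d(d!)^\gamma$. Lemma 2 therefore gives, for every $j$,
$$\|R(\hat F_{m_j})\|_2\le\big(208\cdot2^\gamma L^2\,d^{\gamma-1/2}m_d^{-1/2}\big)^d\le e^{-2d}.$$
Substitute $\theta=P+R$ in (3), and write $Z=Z_P+Z_R$ accordingly. By the triangle inequality, $\|Z_R\|_2\le Ae^{-2d}\le e^{-d}$.

We compute $Z_P$ exactly. Let $h_r(x)=\nabla^r\theta(F)[\delta_{x_1}-F,\dots,\delta_{x_r}-F]$, so that
$$P(G)=\theta(F)+\sum_{r=1}^{d-1}\frac1{r!}\int h_r\,dG^{\otimes r}.$$
Average $\int h_r\,d\hat F_I^{\otimes r}$ over all $I$ of size $m$. A tuple $(i_1,\dots,i_r)$ with $p$ distinct entries receives the weight
$$\frac{m^{-(r-p)}\prod_{l<p}(1-l/m)}{n(n-1)\cdots(n-p+1)}.$$
The numerator is a polynomial in $1/m$ of degree less than $r$. Its constant term is $1$ if $p=r$, and $0$ otherwise. By Lemma 1,
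$$Z_P=\theta(F)+\sum_{r=1}^{d-1}\frac{U_r}{r!}, \tag{8}$$
where $U_r$ is the U-statistic of the full data with kernel $h_r$.

Each $h_r$ integrates to zero in each argument. So the $U_r$ are centered and orthogonal, with $\mathbb EU_r^2=\mathbb Eh_r^2/\binom nr$. In particular, the bias equals $\mathbb EZ_R$, and $\mathbb EU_1^2=\sigma_I^2/n$.

Finally, use $|h_r|\le(2L)^r(r!)^\gamma$, $\binom nr\ge(n/r)^r$ and $n\ge8L^2d^{2\gamma-1}$. These give
$$\sum_{r=2}^{d-1}\frac{\mathbb EU_r^2}{(r!)^2}\le\sum_{r=2}^{d-1}\Big(\frac{4L^2r^{2\gamma-1}}n\Big)^r\le\frac{16L^4}{n^2}\sum_{r\ge2}r^{4\gamma-2}2^{2-r}.$$
Hence $\|Z-\theta(F)-U_1\|_2\le C/n+e^{-d}$, which proves the second claim. The third follows from (4) and Lemma 1. ∎

### A.4. Proof of Theorem 2

We have $\frac12\min(N,b_*)-1\le b\le b_*$, so $b\to\infty$. Also $bN'/N\to1$, $bn'/n\to1$ and $n'\ge\lfloor(\log n)^{2\gamma+2}\rfloor$. Thus (6) holds with $n'$ in place of $n$ for large $n$. The $T_i$ are i.i.d., and Theorem 1 gives $|\mathbb ET_1-\theta(F)|\le1/n$. Below, $Z$ and $W$ refer to the first section.

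*Variance.* Theorem 1 gives $\operatorname{Var}Z\sim\sigma_I^2/n'$. Since $a\to0$, we have $A\to1$, and we also have $m_d\to\infty$. Lemma 2 at order one, applied to $\theta$ and to $v$, gives
$$\mathbb EW^2=A\sum_j|c_j|\,\mathbb E\big[v(\hat F_{m_j})+\theta(\hat F_{m_j})^2\big]\to\sigma_U^2+\theta(F)^2.$$
As $\mathbb EZ^2\to\theta(F)^2$, equation (4) yields
$$s_T^2:=\operatorname{Var}T_1\sim\frac{\sigma_I^2}{n'}+\frac{\sigma_U^2}{N'},\qquad \frac{s_T^2}b\sim\frac{\sigma_I^2}n+\frac{\sigma_U^2}N.$$

*Third moment.* Replacing one observation changes $\theta(\hat F_I)$ by at most $2L/|I|$. It affects a fraction $|I|/n'$ of the subsets of that size. So it changes $Z$ by at most $2AL/n'$, and McDiarmid's inequality gives $\mathbb E|Z-\mathbb EZ|^3\le C(n')^{-3/2}$. The Marcinkiewicz–Zygmund inequality, applied given the data, gives $\mathbb E|T_1-Z|^3\le C(N')^{-3/2}$. Hence $\mathbb E|T_1-\mathbb ET_1|^3\le Cs_T^3$.

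*Coverage.* For $b$ i.i.d. centered variables with variance $\sigma^2$ and third absolute moment $\mu_3$, Student's statistic is within Kolmogorov distance $C\mu_3/(\sigma^3\sqrt b)$ of the standard normal law (Bentkus and Götze 1996). Here this bounds the distance for $\sqrt b(\bar T-\mathbb ET_1)/S$ by $Cb^{-1/2}$.

Apply the von Bahr–Esseen inequality with exponent $3/2$ to the variables $(T_i-\mathbb ET_i)^2-s_T^2$, and Chebyshev's inequality to $\bar T$. For each $\epsilon>0$, this gives
$$\mathbb P\{|S^2/s_T^2-1|>\epsilon\}\le C_\epsilon b^{-1/2},$$
which proves the second claim. On the event $S^2\ge s_T^2/2$, replacing $\mathbb ET_1$ by $\theta(F)$ shifts Student's statistic by at most $\sqrt{2b}/(ns_T)\le Cn^{-1/2}$. The coverage error is therefore $O(b^{-1/2})$, which is the stated order. ∎

### A.5. Proof of Theorem 3

Put $\ell=\log(NV)$. Then $\ell\ge\log4>1$ and $\Phi\ge n^{1/(2\gamma+1)}$.

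**Upper bound.** Let $\ell'=\min\{\ell,n^{1/(2\gamma-1)}\}$, so that $\Phi^{2\gamma+1}=n\ell'^2$ and $\ell'\le\Phi$. Fix $\epsilon\in(0,1/(4\pi)]$ so small that
$$\kappa:=\big(\epsilon^2/(4K)\big)^{1/(2\gamma+1)}\ge2\pi\epsilon.$$
Take $a=\epsilon\ell'$ and $d=\lfloor\kappa\Phi\rfloor$. For $n\ge n_0$ we have $d\ge\max\{2,\log n,\kappa\Phi/2\}$, and (6) holds.

By Theorem 1, the bias is at most $e^{-\kappa\Phi/2}$. Increasing $n_0$ if necessary, $\operatorname{Var}Z\le2L^2/n\le V/2$. Also $\cosh^2(\pi a)\le e^{\ell/2}=\sqrt{NV}\le NV/2$. Hence $\operatorname{Var}\hat\theta\le V$.

**Lower bound.** The idea is to hide the support of $F$, so that a procedure can place mass on at most $n$ of its points. We then build a smooth functional that is much larger at $F$ than at any input model the procedure can reach.

Let $\Sigma_J=\{w\in[0,1]^J:\sum_iw_i\le1\}$ and $\mathbf u=(1/J,\dots,1/J)$. Call $w$ *sparse* if at most $n$ of its coordinates are nonzero. The symbol $\partial^j$ denotes any partial derivative of total order $j$.

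Take a smooth $f:\Sigma_J\to[-\frac12,\frac12]$ and distinct points $z_1,\dots,z_J\in[0,1]$. Consider the model
$$\theta^z(G)=f(G\{z_1\},\dots,G\{z_J\}),\qquad Y(G)\sim\mathcal N(\theta^z(G),1/4). \tag{9}$$
It satisfies Assumption 1. Define its $j$-th kernel to be $\partial_{i_1}\cdots\partial_{i_j}f$ at $x=(z_{i_1},\dots,z_{i_j})$, and zero at all other $x$. The chain rule gives (1), with $M_j\le\sup|\partial^jf|$.

**Lemma A2.** *Suppose $|f|\le\varepsilon$ at all sparse points. Suppose a procedure has absolute bias at most $B$ and variance at most $V$, for every $F$, under all the models (9) and under the null model $Y\sim\mathcal N(0,1/4)$. Then*
$$|f(\mathbf u)|\le2B+(\sqrt V+B)\big(e^{4N\varepsilon^2}-1\big)^{1/2}.$$

*Proof.* Draw $z_1,\dots,z_J$ independently and uniformly from $[0,1]$, and let $F$ be uniform on them. Generate the data as $D_i=z_{\iota_i}$, with independent uniform indices $\iota_i$. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of all variables under the null model and under (9). Conditioning on $z$ gives
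$$|\mathbb E_0T|\le B,\qquad\mathbb E_0T^2\le V+B^2,\qquad|\mathbb E_1T-f(\mathbf u)|\le B.$$

Under $\mathbb P_0$, given the indices, the queries $G_t$ are independent of the unobserved points $z_i$. Each $G_t$ has countably many atoms, so almost surely it gives no mass to any unobserved point. Thus $\mu_t=\theta^z(G_t)$ satisfies $|\mu_t|\le\varepsilon$, $\mathbb P_0$-almost surely.

The likelihood ratio is $\Lambda=d\mathbb P_1/d\mathbb P_0=\exp\sum_t(4\mu_tY_t-2\mu_t^2)$. We have
$$\Lambda^2=\exp\Big(\sum_t(8\mu_tY_t-8\mu_t^2)\Big)\exp\Big(4\sum_t\mu_t^2\Big).$$
The first factor has $\mathbb P_0$-mean one, by successive conditioning. Hence $\mathbb E_0\Lambda^2\le e^{4N\varepsilon^2}$. Now apply Cauchy–Schwarz to $\mathbb E_1T-\mathbb E_0T=\mathbb E_0[T(\Lambda-1)]$. ∎

**Lemma A3.** *Let $k\ge1$ be an integer and $\tau=k/(16n)$. Let $g:[0,1]\to[-1,1]$ be smooth with $g(0)=1$, and write $g_r=\sup|g^{(r)}|$. Define*
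$$p(w)=\sum_{i_1,\dots,i_k\ \mathrm{distinct}}w_{i_1}\cdots w_{i_k}\,g(w_{i_1}+\dots+w_{i_k}).$$
*For sufficiently large $J$, the following hold.*

*(a) We have $p(\mathbf u)\ge\frac12$ and $|\partial^jp|\le\sum_r\binom jrk^rg_{j-r}$ on $\Sigma_J$. At sparse points, $|p|\le e^{-k/8}+\sup_{\tau\le x\le1}|g(x)|$, where an empty supremum is zero.*

*(b) Suppose $k\le n$ and $g=0$ on $[\tau,1]$. Then there is a smooth $\tilde p$ that vanishes at all sparse points, with $\tilde p(\mathbf u)\ge\frac12$ and*
$$|\partial^j\tilde p|\le\sum_r\binom jr\big(k^r+e^{-k/8}(24n)^r\big)g_{j-r}\quad\text{on }\Sigma_J.$$

*Proof.* A *draw* from $w$ equals $i$ with probability $w_i$, and equals $0$ with probability $w_0=1-\sum_{i\ge1}w_i$. Call $i\ge1$ *light* if $w_i\le1/(4n)$. Let $\lambda(w)$ be the total mass of the light indices. Sparse points have $\lambda\le1/4$.

For $0\le r\le k$, let $\pi_r(w)$ be the probability that $k-r$ independent draws are all nonzero and have weights summing to at most $\tau$. On this event, at most $k/4$ draws fail to be light. So if $\lambda(w)\le1/2$, Hoeffding's inequality gives
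$$\pi_r(w)\le\mathbb P\{\mathrm{Bin}(k-r,\tfrac12)\le k/4\}\le2^r\,\mathbb P\{\mathrm{Bin}(k,\tfrac12)\le k/4\}\le2^re^{-k/8}. \tag{10}$$

(a) As $J\to\infty$, $p(\mathbf u)=g(k/J)\prod_{l<k}(1-l/J)\to1$. The bound at sparse points follows from (10) with $r=0$.

Expand $\partial^jp$ by Leibniz's rule, and consider a term in which $r$ specified derivatives fall on the monomial. The indices in a tuple are distinct, so these derivatives remove $r$ factors, in at most $k^r$ positions. For the same reason, the other derivatives produce either zero or $g^{(j-r)}(w_{i_1}+\dots+w_{i_k})$. The products of the remaining $k-r$ factors sum to at most one. This proves the derivative bound.

(b) Now a term in the preceding computation is nonzero only if the remaining weights sum to at most $\tau$. By (10),
$$|\partial^jp(w)|\le e^{-k/8}\sum_r\binom jr(2k)^rg_{j-r}\qquad\text{if }\lambda(w)\le\tfrac12. \tag{11}$$

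Let $q(w)$ be the probability that $8n$ independent draws contain at most $n$ distinct nonzero values. This is a polynomial in $w$. It equals one at sparse points, and $q(\mathbf u)\to0$ as $J\to\infty$.

Differentiating in $w_i$ selects one draw, sets it to $i$, and subtracts the result of setting it to $0$. Hence $|\partial^jq|$ is at most $(16n)^j$ times the probability that $8n-j$ draws contain at most $n$ distinct nonzero values. Derivatives of order above $8n$ vanish. In particular, $|\partial^jq|\le(22n)^j$ everywhere.

Suppose $\lambda(w)>1/2$. While at most $n$ distinct nonzero values have appeared, the next draw is a new light value with probability at least $1/4$. Therefore
$$|\partial^jq(w)|\le(16n)^j\,\mathbb P\{\mathrm{Bin}(8n-j,\tfrac14)\le n\}\le(16n)^j(\tfrac43)^j\,\mathbb P\{\mathrm{Bin}(8n,\tfrac14)\le n\}\le(22n)^je^{-n/4}. \tag{12}$$

At every $w$, either (11) or (12) applies. Since $k\le n$, Leibniz's rule gives
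$$|\partial^j(pq)|\le e^{-k/8}\sum_r\binom jr(24n)^rg_{j-r}\quad\text{on }\Sigma_J.$$
Take $\tilde p=p-pq$. ∎

It remains to choose $k$ and $g$. In the rest of this proof, constants depend only on $\gamma$.

Call a nonnegative sequence $(x_r)$ *admissible* if $x_r\le e^{C\Phi}2^{-r}(r!)^\gamma$ for all $r\ge0$. For two admissible sequences,
$$\sum_r\binom jrx_rx'_{j-r}\le e^{2C\Phi}(j+1)2^{-j}(j!)^\gamma\le e^{2C\Phi}(j!)^\gamma. \tag{13}$$
Also, the inequality $x^r\le r!\,e^x$ implies, for $y\ge0$ and $\beta>0$,
$$y^r\le2^{-r}(r!)^\beta\exp\big(\beta(2y)^{1/\beta}\big). \tag{14}$$

*Case 1: $\ell\le n^{1/(2\gamma-1)}$.* Here $\Phi^{2\gamma+1}=n\ell^2$ and $\Phi\ge\ell$. Take
$$k=\lceil24\Phi^\gamma\rceil,\qquad h=\lceil3\ell\rceil,\qquad\omega=\frac e{\sqrt\tau},\qquad g(x)=\Big(\frac{\sin(\omega\sqrt x)}{\omega\sqrt x}\Big)^h.$$
Then $|g|\le e^{-h}$ for $x\ge\tau$, and $k/8\ge3\ell$. By Lemma A3(a), $|p|\le2e^{-3\ell}$ at sparse points.

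To bound $g_r$, let $\psi(y)=\cos\sqrt y$. Differentiating the identity $\psi'(y)=-\frac12\int_0^1\psi(t^2y)\,dt$ gives
$$\sup_{y\ge0}|\psi^{(r+1)}|\le\frac{\sup_{y\ge0}|\psi^{(r)}|}{2(2r+1)}.$$
So $|\psi^{(r)}|\le1/r!$ on $[0,\infty)$. Now $g(x)=\mathbb E\,\psi(\Xi^2x)$, where $\Xi$ is a sum of $h$ independent uniform variables on $[-\omega,\omega]$. Hence
$$g_r\le\frac{(h\omega)^{2r}}{r!},\qquad(h\omega)^2\le\frac{C\ell^2n}k\le C\Phi^{\gamma+1}.$$
By (14) with $\beta=\gamma+1$, the sequence $(g_r)$ is admissible. By (14) with $\beta=\gamma$, so is $(k^r)$.

Set $f=\delta p$, where $\delta=e^{-C'\Phi}$. By (13), we can choose $C'$ so that $|\partial^jf|\le\frac12(j!)^\gamma$ for all $j\ge0$, and so that $\delta\le n^{-1/2}\le\sqrt V$. The models (9) and the null model then lie in $\mathcal G(\gamma,1)\subset\mathcal G(\gamma,L)$.

Apply Lemma A2 with $\varepsilon=2\delta(NV)^{-3}$. Since $NV\ge4$,
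$$4N\varepsilon^2=\frac{16\,\delta^2}{V(NV)^5}\le\frac{\delta^2}{64V}\le\frac1{64},\qquad\text{so}\qquad\big(e^{4N\varepsilon^2}-1\big)^{1/2}\le\frac\delta{5\sqrt V}.$$
We conclude that $\delta/2\le2B+\delta/5+B/5$. Thus $B\ge\delta/8\ge e^{-C\Phi}$.

*Case 2: $\ell>n^{1/(2\gamma-1)}$.* Here $\Phi=n^{1/(2\gamma-1)}$. It suffices to find a function that vanishes at sparse points, is at least $1/2$ at $\mathbf u$, and has $j$-th derivatives bounded by $e^{C\Phi}(j!)^\gamma$. After rescaling it as in Case 1, Lemma A2 with $\varepsilon=0$ gives $B\ge e^{-C\Phi}$.

If $\gamma=1$, use $p$ with $g\equiv1$ and $k=n+1$. It vanishes at sparse points, and $|\partial^jp|\le(n+1)^j\le e^{n+1}j!$.

If $\gamma>1$, let $k=\lceil\Phi^\gamma\rceil\le n$, so that $\tau\ge\Phi^{1-\gamma}/16$. For $i\ge1$, put $\alpha_i=2^{\gamma+2}(i+h)^{-\gamma}$. Here $h=\lceil C\Phi\rceil$, with $C$ large enough that
$$\sum_{i\ge1}\alpha_i\le\frac{2^{\gamma+2}h^{1-\gamma}}{\gamma-1}\le\tau.$$
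Let $\Xi$ be a sum of independent uniform variables on the intervals $[0,\alpha_i]$, and let $g(x)=\mathbb P\{\Xi>x\}$. Then $g(0)=1$ and $g=0$ on $[\tau,1]$.

For a decreasing summable positive sequence $(\alpha_i)$, this infinite convolution has a smooth density whose derivative of order $r-1$ is bounded by $2^{r-1}/(\alpha_1\cdots\alpha_r)$ (Hörmander 1990, Theorem 1.3.5). Using $(r+h)!/h!\le2^{r+h}r!$, we get
$$g_r\le2^{\gamma h}\,2^{-r}(r!)^\gamma.$$
So $(g_r)$ is admissible, and $(k^r)$ is admissible by (14). Again by (14),
$$e^{-k/8}(24n)^r\le2^{-r}(r!)^\gamma\exp\Big(\gamma(48n)^{1/\gamma}-\tfrac18n^{\gamma/(2\gamma-1)}\Big).$$
The last exponent is bounded above, because $\gamma^2>2\gamma-1$. By (13), the function $\tilde p$ of Lemma A3(b) has the required properties. ∎

### A.6. Proof of Theorem 4

*Lower bound.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Apply Lemma A3(b) with $k=\lceil\sqrt n\rceil$ and $g(x)=\chi(x/\tau)$. For $r\le s$, we have $g_r\le Cn^{r/2}$ and $e^{-k/8}(24n)^r\le C$. So $|\partial^j\tilde p|\le Cn^{s/2}$ for $j\le s$.

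For a small constant $c'>0$, the function $f=c'n^{-s/2}\tilde p$ defines models (9) in $\mathcal C(s,1)$. Lemma A2 with $\varepsilon=0$ gives $B\ge c'n^{-s/2}/4$.

*Upper bound.* Let $s$ be even, $d=s$ and $a=1/5$. By Lemma 1, $A^2<2$ and $m_d\ge n/C$ for large $n$. Identity (8) uses only kernels of order less than $d$. So the bias is $\sum_jc_j\,\mathbb ER(\hat F_{m_j})$. Lemma A1 with $\rho=R$, $r=0$ and $q=s$ bounds it by $Cn^{-s/2}$.

As in A.4, replacing one observation changes $Z$ by at most $2AL/n$. The Efron–Stein inequality gives $\operatorname{Var}Z\le A^2L^2/n$. By (4), $\operatorname{Var}\hat\theta\le2(L^2/n+1/N)\le V$. ∎
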